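# RECOVERING THE PRIOR FROM THE OPTIMAL POLICY IN THE FINITE-HORIZON ONE-ARMED-BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

A Bayesian who chooses repeatedly between a known experiment and an unknown one follows a policy whose long-horizon approximation does not involve the prior density. In this article, we ask how much of the prior can be recovered from the exact policy. The outcomes belong to a one-parameter exponential family, and no smoothness of the prior is assumed. For continuous outcomes, the optimal policies for large horizons determine the prior, apart from its mass at the break-even point. For discrete outcomes, they determine it up to a factor below an explicit threshold. For Bernoulli outcomes, a prior of full support, and a known success probability $p_1$, the threshold is $2p_1-p_1^2$. The threshold is sharp: for every prior and almost every known experiment, sufficiently small changes of the prior at a positive distance above it alter no decision at any horizon.

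## 1. INTRODUCTION

In the one-armed-bandit problem, $N$ trials are allocated sequentially between an experiment $E_1$, whose distribution is known, and an experiment $E_2$, whose parameter has a prior distribution $H$. For exponential families, Burnetas and Katehakis [3] approximated the optimal policy for large $N$ by a rule based on the Kullback–Leibler number. They observed [3, Remark 4.1(b)] that this rule depends on $H$ only through its support. We study the converse question: how much of $H$ do the exact optimal policies retain? In Section 2, we state the model, using the generalized regret of [3, Sect. 5]. In Section 3, we show that a common optimal policy imposes linear constraints on two priors. The main result, in Section 4, is that these constraints determine the whole loss-weighted prior when the outcomes are continuous, and its part below a threshold when they are discrete. Section 5 shows that the threshold cannot be raised.

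The Bernoulli threshold has a simple explanation. After $k$ failures, another trial of $E_2$ becomes worthwhile at a horizon of roughly $(1-p_1)^{-k}$. Prior mass at $p>p_1$ changes this horizon by a fraction of roughly $((1-p)/(1-p_1))^k$. Horizons are integers, so the change is visible when the product of these numbers is large, that is, when $1-p>(1-p_1)^2$. The difficulty in proving this is that the difference of two priors may change sign infinitely often, and it is integrated against a function that depends on the unknown optimal policy. We show that this function is exponentially close to a uniformly analytic one, and then use a version of Laplace's method for signed measures.

The closest results that we know concern inverse optimal stopping. Kruse and Strack [11] show that a stopping boundary for a known diffusion determines an additive time-dependent payoff up to a constant. Klimmek [10] studies inverse problems for parametrized families of infinite-horizon problems. Pattanayak and Krishnamurthy [16] obtain set-valued estimates of the costs of a Bayesian stopping agent. Guo et al. [7] estimate the true rewards from the actions of a known bandit algorithm. In a static setting, Diaconis and Ylvisaker [5] characterize conjugate priors through the linearity of the posterior mean. To our knowledge, neither the recovery of an arbitrary prior from optimal bandit policies nor the threshold has been considered before.

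For the direct problem, see Bradt, Johnson, and Karlin [1], Chernoff and Ray [4], Lai [12], Lattimore [13], and Kaufmann [9].

## 2. THE MODEL

The outcomes of $E_1$ and $E_2$ are independent, with densities $f(x|\theta_1)$ and $f(x|\theta)$ with respect to a measure $\nu$. The value $\theta_1$ is known, and $\theta$ has prior $H$. We write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation given $\theta$, and $S_j$ for the sum of $j$ successive outcomes of $E_2$.

**Assumption 1:** *The density is $f(x|\theta)=e^{\theta x-\psi(\theta)}$, and the natural parameter space $\Theta$ is an open interval.*

**Assumption 2:** *Either $\nu$ is equivalent to Lebesgue measure on an open interval $\mathcal X$ (the continuous case), or its support $\mathcal X$ is $\{0,1,\dots,\bar x\}$ with $\bar x\ge1$, or $\{0,1,\dots\}$ (the discrete case).*

This covers the normal, gamma, Bernoulli, binomial, Poisson, and geometric families. The mean $\mu=\psi'$ increases strictly from $\Theta$ onto the interior of the convex hull of $\mathcal X$, and the family is stochastically increasing (cf. Brown [2]). The Kullback–Leibler number is $\mathbf I(a,b)=(a-b)\mu(a)-\psi(a)+\psi(b)$.

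As in [3], fix $\beta\ge1$ and $\epsilon\ge0$, and let the loss for one use of $E_i$ be

$$
L(\theta,i)=\begin{cases}(\mu(\theta)-\mu(\theta_1))^\beta& i=1,\ \theta\ge\theta_1+\epsilon\\ (\mu(\theta_1)-\mu(\theta))^\beta& i=2,\ \theta\le\theta_1-\epsilon\\ 0&\text{otherwise.}\end{cases}\tag{2.1}
$$

The ordinary regret is the case $\beta=1$, $\epsilon=0$. Define the *weight*

$$
w=w^+-w^-,\qquad dw^+=L(\theta,1)\,dH,\qquad dw^-=L(\theta,2)\,dH.\tag{2.2}
$$

**Assumption 3:** *$\int|\mu|^\beta dH<\infty$, and neither $w^+$ nor $w^-$ is zero.*

A policy that uses $E_2$ a total of $T$ times has Bayes risk

$$
Nw^+(\Theta)-\int \mathbf E_\theta T\,dw.\tag{2.3}
$$

Proportional weights therefore have the same optimal policies, and we allow $H$ to be any finite measure. Every weight is the ordinary-regret weight of the measure $|\mu-\mu(\theta_1)|^{\beta-1}\mathbf 1_{\{|\theta-\theta_1|\ge\epsilon\}}H$. Hence a sum of weights is a weight, and

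$$
w^+((\theta_1,\theta_1+t])=O(t).\tag{2.4}
$$

Let $\underline\theta=\inf\operatorname{supp}w^-$ and $\xi=\inf\operatorname{supp}w^+$. In the discrete case, $\psi$ increases from $\psi(-\infty)=\log\nu(\{0\})$ to $\infty$. We may thus define the *threshold* $\theta^\dagger>\xi$ by

$$
\psi(\theta^\dagger)=2\psi(\xi)-\psi(\underline\theta).\tag{2.5}
$$

*Remark 2.1:* If $H$ has full support and $\epsilon=0$, then (2.5) reads $\mathbf P_{\theta^\dagger}(S_1=0)=\mathbf P_{\theta_1}(S_1=0)^2$. In terms of means, the threshold is $2p_1-p_1^2$ for Bernoulli outcomes and $2\mu(\theta_1)$ for Poisson outcomes.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3. OPTIMALITY EQUATIONS AND COMMON POLICIES

A *state* is a pair $z=(k,s)$, where $s$ is a sum of $k$ elements of $\mathcal X$. The initial state is $z_0=(0,0)$, and $z+x$ means $(k+1,s+x)$. The likelihood $f_z(\theta)=e^{\theta s-k\psi(\theta)}$ is bounded in $\theta$. Put

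$$
A(z)=\int f_z\,dw^+,\qquad B(z)=\int f_z\,dw^-,\qquad d\Pi_z^+=\frac{f_z\,dw^+}{A(z)},\qquad d\Pi_z^-=\frac{f_z\,dw^-}{B(z)}.
$$

Up to a common factor, $A$ and $B$ are the transformed one-step costs of [3]. For a stopping time $\tau$ of the future outcomes of $E_2$, let

$$
G(z,\tau)=\int f_z(\theta)\,\mathbf E_\theta\tau\,dw,\qquad Q(n,z)=\max_{1\le\tau\le n}G(z,\tau),\qquad v=\max\{0,Q\},\tag{3.1}
$$

with $v(0,z)=0$. Some optimal policy never returns to $E_2$ after using $E_1$ (see [1] and [3, Props. 3.2 and 3.3]). Consequently, the maximum of the integral in (2.3) is $v(N,z_0)$, and

$$
Q(n,z)=A(z)-B(z)+\int v(n-1,z+x)\,\nu(dx).\tag{3.2}
$$

With $n$ trials left, continuing with $E_2$ is optimal if and only if $Q(n,z)\ge0$. By backward induction, for $1\le J\le n$ the maximum of $G(z,\tau)$ over $J\le\tau\le n$ is attained by

$$
\tau_J=\min\{j\ge J:\ j=n\ \text{ or }\ Q(n-j,(k+j,s+S_j))<0\}.\tag{3.3}
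$$

We write $m(\theta)=\mathbf E_\theta\tau_1/n$, suppressing the dependence on $(n,z)$.

**PROPOSITION 3.1:**

(a) *$Q(n,z)\le nA(z)-B(z)$ and $0\le Q(n+1,z)-Q(n,z)\le A(z)$. Moreover, $Q(n,z)$ is convex in $n\ge1$.*

(b) *If $Q(n,z)\ge0$ and $f_{z'}/f_z$ is strictly increasing, then $Q(n,z')>0$. The function $\mathbf E_\theta\tau_J$ is nondecreasing in $\theta$.*

(c) *In the continuous case, $Q(n,(k,s))$ is continuous in $s$.*

(d) *If $\theta_1\le t<b$ are in $\Theta$, then, with $C$ depending only on $t$ and $b$,*

$$
Q(n,z)\ge\frac n2\int_{\theta\ge b}f_z\,dw^+-CB(z)\log 2n.
$$

**PROOF:** (a) We have $1\le\mathbf E_\theta\tau\le n$, and truncating at $n$ a rule bounded by $n+1$ lowers $\mathbf E_\theta\tau$ by at most 1. This gives the inequalities. The rule $\tau\equiv2$ gives $v(2,z)\ge2v(1,z)$, so $v(\cdot,z)$ is convex on $\{0,1,2\}$. If every $v(\cdot,z)$ is convex on $\{0,\dots,n\}$, then by (3.2) both $Q(\cdot,z)$ and $v(\cdot,z)$ are convex on $\{1,\dots,n+1\}$. Convexity follows by induction.

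(b) Let $h=f_{z'}/f_z$. Since $h-h(\theta_1)$ has the sign of $w$, we have $G(z',\tau)>h(\theta_1)G(z,\tau)$ for every $1\le\tau\le n$. This proves the first claim. Taking $z'=(k,s')$ with $s'>s$, we see that $\tau_J$ is nondecreasing in each outcome, which proves the second.

(c) If $s_1<s<s_2$, then $f_{(k,s)}\le f_{(k,s_1)}+f_{(k,s_2)}$. By dominated convergence, $f_{(k,s)}$ is continuous in $s$ as an element of $L^1(|w|)$.

(d) We use a two-stage rule, as in [3, Theorem 4.1]. Fix $u\in(\mu(t),\mu(b))$ and let $i=\lceil C'\log2n\rceil$. Take $\tau=i$ if $i<n$ and $S_i\le iu$, and $\tau=n$ otherwise. For large $C'$, Chernoff's bound gives $\mathbf E_\theta\tau\le i+1$ for $\theta\le t$, and $\mathbf E_\theta\tau\ge n/2$ for $\theta\ge b$. ∎

**DEFINITION 3.1:** *A pair $(n,z)$ is critical if $0\le Q(n,z)\le A(z)$. The critical horizon $n(z)$ is the least $n\ge1$ with $Q(n,z)\ge0$.*

By (d), $n(z)$ is finite, and by (a), the pair $(n(z),z)$ is critical.

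We now compare two weights for the same $\theta_1$. We say that they are *compatible* if, for every sufficiently large $N$, some $N$-trial policy started at $z_0$ is optimal for both. Nothing is assumed about states that this policy does not reach.

**PROPOSITION 3.2:** *Let $w_1,w_2$ be compatible, and let $Q$ and $\tau_1$ refer to $w=w_1+w_2$. There is an $n_0$ such that, if $n\ge n_0$ and $Q(n,z)\ge0$, then*

$$
0\le\int f_z\,\mathbf E_\theta\tau_1\,dw_1\le Q(n,z).\tag{3.4}
$$

**PROOF:** Choose $n_0$ so that $Q(n_0,z_0)>0$ and a common optimal policy exists for all $N\ge n_0$. Fix $n\ge n_0$, and call a state $z$ *good* if $Q(n,z)\ge0$.

We first show that every good state $z=(j,s)$ with $j\ge1$ has a good predecessor $(j-1,s-x)$, $x\in\mathcal X$. For $j=1$, the predecessor is $z_0$. Let $j\ge2$. For fixed $\tau$, the integral of $G((j-1,x_1+\dots+x_{j-1}),\tau)$ with respect to $\nu^{j-1}$ is $G(z_0,\tau)$. Hence some state $(j-1,s')$ is good. By Proposition 3.1(b), so are all such states with larger $s'$.

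Let $\underline x,\bar x$ be the end points of $\mathcal X$, possibly infinite. If $s-\underline x\ge(j-1)\bar x$, then the sums of the predecessors of $z$ attain $(j-1)\bar x$ in the discrete case and approach it in the continuous case. One of these predecessors is therefore good. Otherwise, $z'=(j-1,s-\underline x)$ is a state, and $f_{z'}/f_z=e^{\psi(\theta)-\theta\underline x}$ is strictly increasing. Thus $Q(n,z')>0$. The state $z'$ is a predecessor in the discrete case and a limit of predecessors in the continuous case. The claim follows, using Proposition 3.1(c).

Now let $v_i,Q_i,G_i$ refer to $w_i$, and put $\Delta=v_1+v_2-v\ge0$. If $Q(N,z')\ge0$, then (3.2) gives

$$
\Delta(N,z')\ge(Q_1+Q_2-Q)(N,z')=\int\Delta(N-1,z'+x)\,\nu(dx).
$$

If also $\Delta(N,z')=0$, it follows that $\Delta(N-1,z'+x)=0$ for every $x\in\mathcal X$; in the continuous case we use continuity here.

A good state $z=(k,s)$ is the end of a path $z_0,\dots,z_k$ of good states, and $Q(n+k-j,z_j)\ge0$ along this path. Compatibility gives $\Delta(n+k,z_0)=0$. Hence $\Delta(n,z)=0$, that is,

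$$
G_1(z,\tau_1)+G_2(z,\tau_1)=Q(n,z)=v_1(n,z)+v_2(n,z).
$$

Since $G_i(z,\tau_1)\le v_i(n,z)$, we obtain $G_i(z,\tau_1)=v_i(n,z)\ge0$ for $i=1,2$. This proves (3.4). ∎

## 4. RECOVERY OF THE PRIOR FROM LARGE HORIZONS

The results of this section are Theorems 4.1 and 4.2. Their proofs use Lemmata A.1–A.5 of the Appendix, which describe the optimal policy along the following sequences of states.

**DEFINITION 4.1:** *A sequence of states $z_k=(k,s_k)$ is unfavorable if $s_k/k\to y\in\mathbb R$, where $y\le\mu(\theta_0)$ for some $\theta_0<\theta_1$ in $\operatorname{supp}w^-$. In the continuous case, we also require $y\in\mathcal X$.*

**THEOREM 4.1:** *Let $w_1$ and $w_2$ be compatible. Then they have the same $\underline\theta$ and $\xi$, and there is a constant $\lambda>0$ such that*

(a) *in the continuous case, $w_2=\lambda w_1$;*

(b) *in the discrete case, $w_2=\lambda w_1$ on $\{\theta<\theta^\dagger\}$.*

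**PROOF:** Let all quantities without a subscript refer to $w=w_1+w_2$. Write $dw_1=g\,dw$, with $g$ Borel and $0\le g\le1$. For $\kappa\in[0,1]$, both the integral in (3.4) and $\kappa Q(n,z)$ lie in $[0,Q(n,z)]$. Thus, for every critical pair with $n\ge n_0$,

$$
\left|\,nA\int(g-\kappa)\,m\,d\Pi_z^+-B\int(g-\kappa)\,\mathbf E_\theta\tau_1\,d\Pi_z^-\right|\le Q(n,z)\le A.\tag{4.1}
$$

Put $\bar g(z)=\int g\,d\Pi^+_z$.

*Step 1: For $w^-$-almost every $\theta_0$,*

$$
\bar g(k,S_k)\to g(\theta_0)\qquad\mathbf P_{\theta_0}\text{-almost surely.}\tag{4.2}
$$

We begin with Doob's consistency argument [6]. If $\theta$ has law proportional to $w^-$, then its posterior at $z_k=(k,S_k)$ is $\Pi^-_{z_k}$. By the law of large numbers, $\theta$ is a function of the whole sequence of outcomes. Martingale convergence, applied to $g$ and $g^2$, shows that for $w^-$-almost every $\theta_0$,

$$
\int|g-g(\theta_0)|\,d\Pi^-_{z_k}\to0\qquad\mathbf P_{\theta_0}\text{-almost surely.}
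$$

We may assume that $\theta_0<\theta_1$ lies in $\operatorname{supp}w^-$, so that $(z_k)$ is almost surely unfavorable. Fix such a path, and take $\kappa=g(\theta_0)$ and $n=n(z_k)$. Since $\tau_1\le\tau_J$, Lemma A.2(b) gives

$$
\int|g-\kappa|\,\mathbf E_\theta\tau_1\,d\Pi^-_{z_k}\le J\int|g-\kappa|\,d\Pi^-_{z_k}+Ce^{-cJ}.
$$

Letting $k\to\infty$ and then $J\to\infty$, we see that the left side tends to 0. Divide (4.1) by $nA$. Since $nA\ge B$ and $n\to\infty$, we obtain $\int(g-\kappa)m\,d\Pi^+_{z_k}\to0$. By Lemma A.3, $m$ differs by $o(1)$ in $L^1(\Pi^+_{z_k})$ from a constant that is bounded away from zero. This proves (4.2).

*Step 2: The function $g$ is constant $w^-$-almost everywhere.*

Let $\theta_0<\theta_0'<\theta_1$ be points of $\operatorname{supp}w^-$ that satisfy (4.2). Let $S$ and $S'$ be independent random walks with laws $\mathbf P_{\theta_0}$ and $\mathbf P_{\theta'_0}$. For fixed $K$, almost surely,

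$$
\sup_{0\le u\le K}|\bar g(j,S'_j+u)-\bar g(j,S'_j)|\to0\qquad(j\to\infty),\tag{4.3}
$$

where $u$ is restricted so that $(j,S_j'+u)$ is a state. Indeed, for any such sequence $u_j$, both $\Pi^+_{(j,S_j')}$ and $\Pi^+_{(j,S'_j+u_j)}$ concentrate at $\xi$ by Lemma A.1. After conditioning on $[\xi,\xi+\eta]$, their density ratio lies between $e^{-K\eta}$ and $e^{K\eta}$. As $\eta$ is arbitrary, their total variation distance tends to 0.

Fix $k$. Given $S_k$, draw $\vartheta$ from $\Pi^+_{(k,S_k)}$, and let $(\tilde S_j)_{j\ge k}$ start at $S_k$ and have increments with parameter $\vartheta$. All this is done independently of $S'$. Then

$$
\bar g(j,\tilde S_j)=\mathbf E\,[\,g(\vartheta)\mid S',\tilde S_k,\dots,\tilde S_j\,]
$$

is a bounded martingale. Since $\vartheta>\theta_0'$, the time $\rho=\min\{j\ge k:\tilde S_j>S'_j\}$ is finite. Therefore

$$
\mathbf E\,\bar g(k,S_k)=\mathbf E\,\bar g(\rho,\tilde S_\rho).\tag{4.4}
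$$

Fix $b>\xi$ in $\Theta$. The event $\{S_k\le S'_k,\ \vartheta\le b\}$ has probability tending to 1. Lorden's inequality [15] states that a random walk with increment $Z$, $\mathbf EZ>0$, has mean overshoot at most $\mathbf EZ^2/\mathbf EZ$ over any nonnegative level. On this event, the conditional mean of $\tilde S_\rho-S'_\rho$ given $(S_k,S'_k,\vartheta)$ is thus bounded by a constant. Hence the overshoot is tight as $k\to\infty$.

By (4.2) and (4.3), $\bar g(\rho,\tilde S_\rho)\to g(\theta_0')$ in probability. The left side of (4.4) tends to $g(\theta_0)$, so $g(\theta_0)=g(\theta_0')$.

*Step 3: The positive part.*

Let $\kappa$ be the constant of Step 2. Since $w_1^-$ and $w_2^-$ are nonzero, $0<\kappa<1$. With $\chi=(g-\kappa)w^+$, inequality (4.1) becomes

$$
\left|\int f_z\,m\,d\chi\right|\le\frac{Q(n,z)}n.\tag{4.5}
$$

Suppose that $\chi\ne0$, and let $r=\min\operatorname{supp}\chi\ge\xi$.

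In the continuous case, take $y=\mu(\theta_0)$ with $\theta_0<\theta_1$ in $\operatorname{supp}w^-$. Let $z=(k,ky)$ and $n=n(z)$. For every $1\le\tau\le n$,

$$
e^{\theta_1}G((k,ky-1),\tau)\le G(z,\tau)-\int(e^{\theta_1-\theta}-1)f_z\,dw^-\le A(z)-cB(z).
$$

By Lemma A.1, the last inequality holds for large $k$, and its right side is negative. By continuity, there is a $u_k\in[0,1]$ with $Q(n,(k,ky-u_k))=0$. These pairs are critical, and the integral in (4.5) vanishes at all of them for large $k$. This contradicts Lemma A.5. Hence $\chi=0$.

In the discrete case, take $z=(k,0)$ and $n=n(z)$. Here $f_z=e^{-k\psi}$, so

$$
A=e^{-k\psi(\xi)+o(k)},\qquad B=e^{-k\psi(\underline\theta)+o(k)}.\tag{4.6}
$$

The right side of (4.5) is at most $A/n\le A^2/B=e^{-k\psi(\theta^\dagger)+o(k)}$. By Lemma A.5, the left side is at least $e^{-k\psi(r)-o(k)}$ along a subsequence. Hence $r\ge\theta^\dagger$.

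Thus $w_1=\kappa w$ and $w_2=(1-\kappa)w$ on the asserted range. This range extends beyond $\xi$, so the three weights have the same $\underline\theta$ and $\xi$. ∎

*Remark 4.1:*

(a) Under the ordinary regret with continuous outcomes, two priors are compatible if and only if they are proportional off the point $\theta_1$. In particular, compatible probability densities are equal almost everywhere.

(b) By (2.3), a single value of $\theta_1$ cannot separate the loss from the prior. Two values can. Suppose that $(H,\beta,\epsilon)$ and $(H',\beta',\epsilon')$ have priors of full support and are compatible at both $\theta_1$ and $\theta_1'\ne\theta_1$. Equality of $\xi$ gives $\epsilon=\epsilon'$. Below both indifference regions, the ratio $(|\mu-\mu(\theta_1)|/|\mu-\mu(\theta_1')|)^{\beta-\beta'}$ is then constant $H$-almost everywhere. This forces $\beta=\beta'$.

The next theorem measures the disagreement produced by a change of the prior. The quantity $|n_k-n_k'|$ is the number of horizons at which the two policies differ in the state $(k,0)$, when ties are resolved by continuing.

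**THEOREM 4.2:** *In the discrete case, let $w\ne w'$ be weights with $r=\min\operatorname{supp}(w'-w)>\xi$. Let $n_k$ and $n_k'$ be their critical horizons at $(k,0)$. Then*

$$
\limsup_{k\to\infty}\frac1k\log(1+|n_k-n_k'|)=\max\{0,\ \psi(\theta^\dagger)-\psi(r)\}.
$$

**PROOF:** Put $z=(k,0)$ and $\chi=w'-w$. We drop the index $k$ and use primes for quantities belonging to $w'$. Both weights satisfy (4.6). By Lemma A.2(a),

$$
d:=\frac{nf_z(r)}A=e^{k(\psi(\theta^\dagger)-\psi(r))+o(k)},
$$

and the same estimate holds if $n$ or $A$ is primed. Also, $d=o(n)$.

For $N\ge n$, convexity and $Q(1,z)=A-B$ give

$$
Q(N,z)\ge(N-n)\frac{B-A}{n}\ge c(N-n)A.
$$

For $n\le N\le2n$, it follows that $Q'(N,z)\ge c(N-n)A-Cnf_z(r)$. Hence $n'\le n+1+Cd$. Exchanging the weights completes the upper bound.

For the lower bound, let $X=\int f_zm\,d\chi$ and $X'=\int f_zm'\,d\chi$. By Lemma A.5, along a subsequence they have the same sign and modulus at least $f_z(r)e^{-o(k)}$. If they are positive, the rule $\tau_1$ of $w$ gives $Q'(n,z)\ge nX>0$. Then $n'\le n$, and Proposition 3.1(a) gives

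$$
nX\le Q'(n,z)\le(1+n-n')A'.
$$

If they are negative, then symmetrically $n\le n'$ and $n'|X'|\le(1+n'-n)A$. In both cases, $1+|n-n'|\ge de^{-o(k)}$. ∎

## 5. SHARPNESS OF THE THRESHOLD

Theorem 4.2 leaves open whether a change above $\theta^\dagger$ must alter at least one of the infinitely many decisions. We now show that a small change typically alters none. We fix $H,\beta,\epsilon$ and let $\theta_1$ vary.

**THEOREM 5.1:** *In the discrete case, the following holds for Lebesgue-almost every $\theta_1$ that satisfies Assumption 3. For each $\theta'>\theta^\dagger$ in $\Theta$, there is a $\delta>0$ such that, if $H'$ is a finite measure with*

$$
H'=H\ \text{ on }\{\theta<\theta'\},\qquad\int\mu^\beta\,d|H'-H|\le\delta,\tag{5.1}
$$

*then its continuation value $Q'$ satisfies $Q(n,z)Q'(n,z)>0$ for all $n$ and $z$. Thus $H$ and $H'$ have the same optimal stopping sets for every horizon.*

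**PROOF:** *Step 1: Localization.* Discard the countably many $\theta_1$ for which $\theta_1+\epsilon$ is an atom of $H$. For any other $\theta_1$, every neighborhood of $\xi$ contains a point $b>\theta_1+\epsilon$ of $\operatorname{supp}H$. Note that $\underline\theta=\inf\operatorname{supp}H$ does not depend on $\theta_1$.

We may decrease $\theta'$ to a rational number above $\theta^\dagger$. Choose $b$ as above with $2\psi(b)<\psi(\underline\theta)+\psi(\theta')$. Choose rationals $t_0<\theta_1<t_1<b-\epsilon$, and then rationals $b_1<b<b_2$ close to $b$. By the strict convexity of $\psi$, we can arrange that

$$
\begin{gathered}
t_1+\epsilon<b_1<b_2<\theta',\qquad H([b_1,b_2])>0,\\
2\psi(b_2)<\psi(\underline\theta)+\psi(\theta'),\qquad \bar y:=\frac{\psi(b_2)-\psi(t_1)}{b_2-t_1}<\mu(b_1).
\end{gathered}\tag{5.2}
$$

There are only countably many such choices of $(t_0,t_1,b_1,b_2,\theta')$. It is enough to fix one and to find a $\delta$ for almost every $\theta_1\in[t_0,t_1]$. The constants below do not depend on $\theta_1$, $n$, $z$, or $\delta$.

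*Step 2: The pairs that can be affected.* Let $Q^\circ$ belong to the restriction of $H$ to $\{\theta<\theta'\}$. Both $Q$ and $Q'$ are at least $Q^\circ$. We therefore need only consider pairs with $Q^\circ(n,z)\le0$, which we call *exposed* at $\theta_1$.

Let $F_z$ be the supremum of $f_z(\theta)$ over $\underline\theta\le\theta\le t_1$. An exposed pair has $Q^\circ(1,z)\le0$, so

$$
c\min_{[b_1,b_2]}f_z\le B(z)\le CF_z.
$$

If $s\ge k\bar y$, convexity of $\psi$ gives $\min_{[b_1,b_2]}f_z\ge F_z\,e^{(b_1-t_1)(s-k\bar y)}$. Hence the state of every exposed pair lies in a fixed set $\mathcal Z=\{(k,s):s\le k\bar y+C\}$.

We claim that, on $\mathcal Z$,

$$
\min_{[b_1,b_2]}f_z\ge cf_z(b_2),\qquad\sup_{\theta\ge\theta'}f_z\le Cf_z(\theta'),\qquad\frac{F_zf_z(\theta')}{f_z(b_2)^2}\le Ce^{-ck}.\tag{5.3}
$$

All but finitely many states of $\mathcal Z$ have $k\ge1$ and $s\le k\mu(b_1)$, and the others only affect the constants. For these states, $f_z$ decreases on $\{\theta\ge b_1\}$, which gives the first two bounds. For the third, let $\underline\theta\le\theta\le t_1$. The quantity $k^{-1}\log[f_z(\theta)f_z(\theta')/f_z(b_2)^2]$ is affine in $s/k$. At $s/k=0$, it is at most $2\psi(b_2)-\psi(\underline\theta)-\psi(\theta')<0$. At $s/k=\mu(b_2)$, it is at most $-\mathbf I(b_2,\theta')<0$. This proves (5.3).

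For an exposed pair, Proposition 3.1(d), applied to $Q^\circ$ with $t=t_1$ and $b=b_1$, now gives $nf_z(b_2)\le CB(z)\log2n$. Since $F_z/f_z(b_2)\le e^{k(\psi(b_2)-\psi(-\infty))}$, this implies $\log2n\le C(k+1)$. Consequently,

$$
nf_z(b_2)\le C(k+1)B(z)\le C(k+1)F_z.\tag{5.4}
$$

*Step 3: Near ties are rare.* Since $L(\theta,1)\le\mu(\theta)^\beta$, (5.1) and (5.3) give a constant $C_1$ such that

$$
|Q'(n,z)-Q(n,z)|\le C_1\delta nf_z(\theta'),\qquad z\in\mathcal Z.
$$

Let $U(n,z)$ be the set of $\theta_1\in[t_0,t_1]$ at which $(n,z)$ is exposed and $|Q(n,z)|\le C_1\delta nf_z(\theta')$. If $\theta_1$ lies in none of these sets, the conclusion holds with this $\delta$.

Let $t<t'$ belong to $U(n,z)$, and indicate the value of $\theta_1$ by a subscript. Because $\mu>0$ and $\beta\ge1$, we have $w^+_{t'}\le w^+_t$ and $w^-_{t'}\ge(\mu(t')/\mu(t))\,w^-_t$. Therefore

$$
Q_{t'}(n,z)\le Q_t(n,z)-c(t'-t)B_t(z).
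$$

Together with (5.4), this shows that $U(n,z)$ has diameter at most $C\delta(k+1)f_z(\theta')/f_z(b_2)$.

By (5.4) again, $U(n,z)$ is nonempty for at most $C(k+1)F_z/f_z(b_2)$ values of $n$. For each $k$, the set $\mathcal Z$ contains at most $C(k+1)$ states. By (5.3), the union of all the sets $U(n,z)$ has outer measure at most

$$
C\delta\sum_{k\ge0}(k+1)^3e^{-ck}\le C\delta.
$$

Hence the set of $\theta_1$ for which no $\delta$ works is null. ∎

*Remark 5.1:*

(a) Take Bernoulli outcomes, the ordinary regret, and the uniform prior on the success probability. Add an atom at $p\ne p_1$. If $p<2p_1-p_1^2$, then the optimal policy changes for infinitely many $N$, however small the atom is. If $p>2p_1-p_1^2$ and $p_1$ lies outside a null set, then a sufficiently small atom changes nothing.

(b) Exceptional values of $\theta_1$ exist. Take Bernoulli outcomes, the ordinary regret, $p_1=1/2$, and a prior symmetric about $1/2$. Then $Q(1,(2j,j))=0$ for all $j\ge0$. Suppose that $Q'$ has the same signs and zeros as $Q$. By Theorem 4.1, some $w'-\lambda w$ is carried by $\{p>1/2\}$. It annihilates all powers of $p(1-p)$, a function that is injective there. Hence $w'=\lambda w$.

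## 6. CONCLUSIONS AND FURTHER WORK

The approximate policy of [3] retains only the support of the prior. With continuous outcomes, the exact policies for large horizons retain everything that enters the risk (2.3). With discrete outcomes, they retain the weight below $\theta^\dagger$, which is the reflection of $\underline\theta$ in $\xi$ on the scale of the log-probability of a zero outcome. Above $\theta^\dagger$, large changes of the prior can still alter decisions, but small ones typically do not.

Three questions remain. First, our theorems do not decide whether an atom exactly at $\theta^\dagger$ can be detected. Second, Theorem 4.1 uses all large horizons, and we do not know whether an arbitrary infinite set of horizons suffices. Third, the proof of Theorem 5.1 does not identify any particular $\theta_1$. For the uniform prior, it would be interesting to know which rational values of $p_1$ satisfy its conclusion.

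## References

1. Bradt, R.N., Johnson, S.M., & Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27: 1060–1074.
2. Brown, L.D. (1986). *Fundamentals of statistical exponential families*. Hayward, CA: Institute of Mathematical Statistics.
3. Burnetas, A.N. & Katehakis, M.N. (2003). Asymptotic Bayes analysis for the finite-horizon one-armed-bandit problem. *Probability in the Engineering and Informational Sciences* 17: 53–82.
4. Chernoff, H. & Ray, S.N. (1965). A Bayes sequential sampling inspection plan. *Annals of Mathematical Statistics* 36: 1387–1407.
5. Diaconis, P. & Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* 7: 269–281.
6. Doob, J.L. (1949). Application of the theory of martingales. In *Le calcul des probabilités et ses applications*. Paris: CNRS, pp. 23–27.
7. Guo, W., Agrawal, K.K., Grover, A., Muthukumar, V., & Pananjady, A. (2021). Learning from an exploring demonstrator: Optimal reward estimation for bandits. arXiv:2106.14866.
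8. Hayman, W.K. (1974). The local growth of power series: A survey of the Wiman–Valiron method. *Canadian Mathematical Bulletin* 17: 317–358.
9. Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Annals of Statistics* 46: 842–865.
10. Klimmek, M. (2014). Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. *Journal of Applied Probability* 51: 492–511.
11. Kruse, T. & Strack, P. (2019). An inverse optimal stopping problem for diffusion processes. *Mathematics of Operations Research* 44: 423–439.
12. Lai, T.L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15: 1091–1114.
13. Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Conference on Learning Theory*. arXiv:1511.06014.
14. Lorden, G. (1967). Integrated risk of asymptotically Bayes sequential tests. *Annals of Mathematical Statistics* 38: 1399–1422.
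15. Lorden, G. (1970). On excess over the boundary. *Annals of Mathematical Statistics* 41: 520–527.
16. Pattanayak, K. & Krishnamurthy, V. (2023). Necessary and sufficient conditions for inverse reinforcement learning of Bayesian stopping time problems. *Journal of Machine Learning Research* 24(52): 1–64.
17. Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge: Cambridge University Press.

## APPENDIX

Replacing $\nu(dx)$ by $e^{\theta_1x}\nu(dx)$, we may take $\theta_1=0$. Fix a weight and an unfavorable sequence $z=z_k$, with $y$ and $\theta_0$ as in Definition 4.1. Fix $a\in(\theta_0,0)$, and put $\ell(\theta)=\theta y-\psi(\theta)$. Let $n=n_k$ be any horizons for which $(n,z)$ is critical. We abbreviate $A(z),B(z),\Pi^\pm_z$ to $A,B,\Pi^\pm$. All statements are for large $k$. Constants may depend on the sequence, but not on $k$ or $J$.

**LEMMA A.1:**

(a) *$f_z$ decreases on $\{\theta\ge a\}$, and $A=e^{k\ell(\xi)+o(k)}$.*

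(b) *$\Pi^+$ converges weakly to the point mass at $\xi$, and $\Pi^+((0,t])\le te^{o(k)}$ uniformly in $t>0$.*

(c) *$\Pi^-(\theta>a)\le e^{-ck}$ and $e^{ck}\le B/A\le e^{Ck}$.*

**PROOF:** The derivative of $\log f_z$ is $s_k-k\mu(\theta)$, which is negative for $\theta\ge a$. Also, $k^{-1}\log f_z\to\ell$ locally uniformly, and $\ell$ decreases strictly on $\{\theta\ge\theta_0\}$. Integration over small neighborhoods of the support points $\xi$ and $\theta_0$ gives

$$
A\ge e^{k\ell(\xi)-o(k)},\qquad B\ge e^{k\ell(\theta_0)-o(k)}.
$$

If $b\ge a$ and $V\subset\{\theta\ge b\}$, then $\int_Vf_z\,d|w|\le f_z(b)|w|(V)$. Using this with $b=\xi$, with $b>\xi$, and with $b=a$, together with (2.4), gives all the claims except $B/A\le e^{Ck}$.

For that claim, we bound $k^{-1}\log f_z(\theta)$ for $\theta<0$. In the discrete case, it is at most $-\psi(-\infty)$. In the continuous case, it is at most its value at $\mu^{-1}(s_k/k)$, which converges because $y\in\mathcal X$. ∎

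In the next lemma, the bound $B\le nA$ is the inner bound of [3, Theorem 4.1]. Bounds that match up to a constant factor were obtained by Lorden [14] for sequential tests, and by Lattimore [13] for normal bandits with normal priors. We need them for arbitrary priors, together with the exponential estimate (b). Put $h_J(\theta)=1-\mathbf E_\theta\tau_J/n$.

**LEMMA A.2:**

(a) *$B\le nA\le CB$.*

(b) *For $1\le J\le k$,*

$$
\int(\mathbf E_\theta\tau_J-J)\,d\Pi^-+\int h_J\,d\Pi^+\le Ce^{-cJ}.
$$

**PROOF:** Choose $u\in(\mu(a),\mu(0))$ and $\gamma>0$ such that $\Pi^-(\theta>a)\le e^{-4\gamma k}$. Put $M=\lceil e^{3\gamma k}\rceil$ and $t=e^{-\gamma k}$. Let $\sigma_J\le\infty$ be the first $j\ge J$ at which either $S_j\le ju$, or $j=M$ and $S_M\le M\mu(t)$.

Both $M\mathbf I(t,0)$ and $M\mathbf I(t,2t)$ are at least $ce^{\gamma k}$. Chernoff's bound therefore gives

$$
\begin{aligned}
\mathbf E_\theta\sigma_J-J&\le\sum_{j\ge J}\mathbf P_a(S_j>ju)\le Ce^{-cJ}&&(\theta\le a),\\
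\mathbf P_\theta(\sigma_J>M)&\le\exp(-ce^{\gamma k})&&(\theta<0),\\
\mathbf P_\theta(\sigma_J<\infty)&\le\sum_{j\ge J}\mathbf P_0(S_j\le ju)+\exp(-ce^{\gamma k})\le Ce^{-cJ}&&(\theta\ge2t).
\end{aligned}
$$

Moreover, $M\Pi^-(\theta>a)$ and $\Pi^+((0,2t])$ are exponentially small in $k$. For all integers $N$ with $J\le N\le e^{k^2}$, it follows that

$$
\int\big(\mathbf E_\theta(\sigma_J\wedge N)-J\big)\,d\Pi^-+\int\Big(1-\frac{\mathbf E_\theta(\sigma_J\wedge N)}N\Big)\,d\Pi^+\le Ce^{-cJ}.\tag{A.1}
$$

(a) The first inequality follows from $0\le Q(n,z)\le nA-B$. For the second, fix $J$ so that the right side of (A.1) is at most $1/2$. Take $N=\lceil(2J+3)B/A\rceil$, which is in the permitted range by Lemma A.1(c). Then

$$
Q(N,z)\ge NA/2-(J+\tfrac12)B\ge B>A\ge Q(n,z),
$$

so $n<N$.

(b) By (a), $k\le n\le e^{k^2}$. For $J\le\tau\le n$,

$$
nA-JB-G(z,\tau)=B\int(\mathbf E_\theta\tau-J)\,d\Pi^-+nA\int\Big(1-\frac{\mathbf E_\theta\tau}n\Big)\,d\Pi^+.
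$$

The rule $\tau_J$ minimizes this expression. Compare it with $\sigma_J\wedge n$, divide by $B$, and use (a) and (A.1). ∎

Define the truncation

$$
\phi_k(\theta)=1-\sum_{j=1}^{k-1}\Big(1-\frac jn\Big)\mathbf P_\theta(\tau_1=j).
$$

Since $\tau_1=\tau_k$ on $\{\tau_1\ge k\}$,

$$
0\le m\le\phi_k\le1,\qquad\phi_k-m\le h_k.\tag{A.2}
$$

By Proposition 3.1(b), $h_J$ is nonincreasing. For fixed $b>\xi$ and large $k$, we have $\Pi^+(\theta\le b)\ge1/2$. Lemma A.2(b) then gives

$$
h_J(\theta)\le Ce^{-c_0J},\qquad\theta\ge b,\quad1\le J\le k,\tag{A.3}
$$

where $c_0>0$ does not depend on $b$.

**LEMMA A.3:** *Fix $r\ge\xi$ in $\Theta$. The functions $\phi_k$ extend to uniformly bounded analytic functions on a fixed complex disk about $r$, and $\phi_k(r)\ge c$. Moreover, $\int|m-\phi_k(\xi)|\,d\Pi^+\to0$.*

**PROOF:** For real $b>r$ and complex $\zeta$, both close to $r$, the formula

$$
\mathbf P_\zeta(\tau_1=j)=\mathbf E_b\big[e^{(\zeta-b)S_j-j(\psi(\zeta)-\psi(b))};\ \tau_1=j\big]
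$$

defines an analytic extension. By the Cauchy–Schwarz inequality,

$$
|\mathbf P_\zeta(\tau_1=j)|^2\le\mathbf P_b(\tau_1=j)\,\exp\{j[\psi(2\operatorname{Re}\zeta-b)+\psi(b)-2\operatorname{Re}\psi(\zeta)]\}.
$$

The bracket vanishes at $\zeta=b=r$. Fix $b$ and a disk about $r$ on which the bracket is at most $c_0/2$. Since $(1-j/n)\mathbf P_b(\tau_1=j)\le h_j(b)$, (A.3) bounds the $j$th term of $\phi_k$ on this disk by $Ce^{-c_0j/4}$. This proves the first assertion.

In particular, the $\phi_k$ are equicontinuous at $\xi$. The last assertion now follows from (A.2) and Lemmata A.1(b) and A.2(b).

Finally, $G(z,\tau_1)\ge0$ gives $\int m\,d\Pi^+\ge B/(nA)\ge c$. Hence $\phi_k(\xi)\ge c-o(1)$. For $r>\xi$, monotonicity of $m$ gives $\phi_k(r)\ge m(r)\ge c-\Pi^+(\theta>r)=c-o(1)$. ∎

Laplace's method can fail for signed measures because of cancellation. The next lemma shows that it always holds along a subsequence. The first step of the proof is classical, and the selection of a weighted maximum is modeled on the Wiman–Valiron method [8]. For the Phragmén–Lindelöf and two-constants theorems, see [17].

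**LEMMA A.4:** *Let $\chi$ be a finite signed measure on $[0,\infty)$ with $0\in\operatorname{supp}\chi$. There are integers $k_i\to\infty$ and nonzero real numbers $F_i$, with $\log|F_i|=o(k_i)$, that have the following property. If the Borel functions $\varphi_i$ are uniformly bounded on $[0,\infty)$, and are analytic and uniformly bounded on a fixed disk about $0$, then*

$$
\int e^{-k_ix}\varphi_i(x)\,\chi(dx)=F_i\,(\varphi_i(0)+o(1)).
$$

**PROOF:** We may assume that $\chi$ has total variation 1. Let $\eta=1/i$, and put

$$
F(t)=\int_{[0,4\eta]}e^{-tx}\,\chi(dx).
$$

This is an entire function of exponential type, and $|F|\le1$ on $\{\operatorname{Re}t\ge0\}$.

There are arbitrarily large real $T$ with $|F(T)|\ge e^{-\eta T}$. Otherwise, $e^{\eta t}F(t)$ would be bounded on the positive real axis and on the imaginary axis. By the Phragmén–Lindelöf theorem in each quadrant, it would be bounded on the right half-plane, and so would $\int_{[0,\eta)}e^{(\eta-x)t}\chi(dx)$. The latter function is also bounded on the left half-plane and tends to 0 as $t\to-\infty$. By Liouville's theorem it would vanish, so $\chi$ would vanish on $[0,\eta)$, a contradiction.

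Choose such a $T\ge i^2$. Let $t_*$ maximize over $t\ge0$ the modulus of

$$
\Phi(t)=F(t)\,e^{-16\eta(t-T)^2/T}.
$$

Then $|F(t_*)|\ge|\Phi(t_*)|\ge e^{-\eta T}$ and $|t_*-T|\le T/4$.

On the disk $|\zeta|\le T/2$, the ratio $|\Phi(t_*+\zeta)/\Phi(t_*)|$ is at most $e^{5\eta T}$. On the real diameter, it is at most 1. In either half-disk, the harmonic measure of the semicircle at $\zeta$ is at most $(4/\pi)\arctan(2|\zeta|/T)\le8|\zeta|/(\pi T)$. By the two-constants theorem, the ratio is at most $e^{13\eta|\zeta|}$. The exponent of the Gaussian factor changes by at most $16\eta|\zeta|$ between $t_*$ and $t_*+\zeta$. Hence

$$
|F(t_*+\zeta)|\le e^{29\eta|\zeta|}\,|F(t_*)|,\qquad|\zeta|\le T/2.
$$

For $1\le j\le\eta T$, Cauchy's estimate with radius $j/(2\eta)$ now gives

$$
|F^{(j)}(t_*)|\le(2e^{15}\eta)^j\,|F(t_*)|.\tag{A.4}
$$

For $j>\eta T$, we have $|F^{(j)}(t_*)|\le(4\eta)^j\le(4e\eta)^j|F(t_*)|$. Thus (A.4) holds for every $j\ge1$.

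Put $k_i=\lceil t_*\rceil$ and $F_i=F(t_*)$. Then $0\le-\log|F_i|\le\eta T=o(k_i)$. Expand

$$
e^{-(k_i-t_*)x}\varphi_i(x)=\sum_{j\ge0}a_jx^j.
$$

Here $a_0=\varphi_i(0)$ and $|a_j|\le CR^{-j}$, with $C$ and $R>0$ independent of $i$. For large $i$, (A.4) gives

$$
\int_{[0,4\eta]}e^{-k_ix}\varphi_i\,d\chi=\sum_{j\ge0}(-1)^ja_jF^{(j)}(t_*)=F_i\,(\varphi_i(0)+O(\eta)).
$$

The rest of the integral has modulus at most $Ce^{-4\eta k_i}\le Ce^{-3\eta T}$. This is $o(|F_i|)$, because $\eta T\ge i$. ∎

**LEMMA A.5:** *Suppose that $z_k=(k,ky-u_k)$ with $0\le u_k\le1$. Let $\chi\ne0$ be a finite signed measure on $\Theta$ with $r=\min\operatorname{supp}\chi\ge\xi$. If $r=\xi$, assume also that $|\chi|\le w^+$. There are integers $k_i\to\infty$ and signs $\varsigma_i$, depending only on $\chi$ and $y$, such that along $k=k_i$,*

$$
\varsigma_i\int f_z\,m\,d\chi\ge f_z(r)\,e^{-o(k)}.
$$

**PROOF:** Replacing $m$ by $\phi_k$ changes the integral by at most $Ce^{-ck}f_z(r)$. For $r>\xi$, this follows from (A.2), (A.3), and the monotonicity of $f_z$. For $r=\xi$, it follows from (A.2), Lemma A.2(b), and $A\le Cf_z(\xi)$.

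Substitute $x=\ell(r)-\ell(\theta)$. Since $\mu(r)>y$, this map increases strictly on $\{\theta\ge r\}$ and has an analytic inverse near $x=0$. We have

$$
\frac{f_z(\theta)}{f_z(r)}\,\phi_k(\theta)=e^{-kx}\cdot e^{-u_k(\theta-r)}\phi_k(\theta).
$$

By (A.2) and Lemma A.3, the functions $e^{-u_k(\theta-r)}\phi_k(\theta)$ of $x$ satisfy the hypotheses of Lemma A.4, and their values at $x=0$ are at least $c$. Apply Lemma A.4 to the image of $\chi$, which depends only on $\chi$ and $y$, and let $\varsigma_i$ be the sign of $F_i$. Since $|F_i|=e^{-o(k_i)}$, the replacement error is negligible. ∎
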